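\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{{\sf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Lossless Privatization in Graph Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph federated learning hides its messages behind perturbations that cancel over the network, in the hope of obtaining privacy at no cost in accuracy. We determine when this is possible. The servers must compute exactly an analytic function of their aggregated real-valued data, while passive observers learn little beyond the result, in the sense of $(\epsilon,\delta)$-differential privacy. For every graph and every collection of observers, we characterize the smallest $\delta$ over all algorithms. Unless the network has a generalized honest majority, there are exactly three cases. The optimum is zero if the task is a sequence of adaptively chosen sums. It is $e^{-\Theta(\epsilon)}$ if the task is not of this form but its second derivative satisfies a nilpotency condition. For every other task, including least squares, it equals $1-1/\chi_f$ for all $\epsilon$, where $\chi_f$ is a fractional chromatic number determined by the observers.
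\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning \cite{mcmahan} trains a model on data that stay with their owners. In the graph federated architecture of Rizk, Vlaski, and Sayed \cite{rizk}, several servers share this work over a graph. Their messages are protected by two kinds of noise that sum to zero: secret-shared masks \cite{bonawitz} and graph homomorphic perturbations \cite{vlaski}. That work argues that the model survives in the network, that a final consensus step recovers it, and that dependent noise thereby removes the conflict between privacy and utility. Cancellation is a property of sums, however, and a learned model is usually a nonlinear function of the aggregated data. It is not clear whether some other scheme could do for such functions what masks do for sums.

This leads us to ask which tasks can be privatized without loss by any algorithm at all. An exact result cannot be differentially private in the usual sense \cite{nozari}, so we compare only datasets that have the same result, as in \cite{he}. We answer the question for analytic functions of the aggregate, under a regularity assumption, on every graph and against every collection of passive observers. The network enters through a single number $\gamma$, and the task through one of three types. When $\gamma<1$, repeated use of cancelling masks already solves every task that admits pure differential privacy. A second class can be solved with a failure probability that is exponentially small in $\epsilon$. All remaining tasks fail with probability $1-\gamma$, however large $\epsilon$ is. The regression problem of \cite{rizk} is in the last class. For that problem, if half of the servers may collude, no exact algorithm has a better guarantee than handing all the data to a random server.

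Earlier work falls into two groups. The first designs perturbations for real-valued problems. It includes correlated noise that attains the accuracy of a trusted curator \cite{decor}, exactly convergent methods analyzed under other notions of privacy \cite{wangpoor,wangnedic}, and leakage bounds for aggregates such as the maximum and the median \cite{yu}. The second group studies private computation on discrete domains. Every finite function is privately computable with an honest majority \cite{bgw} or its generalization \cite{hirt}. Without one, characterizations are known for Boolean functions \cite{ck} and for two-party functions \cite{kushilevitz,beaver}, also with statistical error \cite{mpr,kmr}. Countable domains are treated in \cite{cgk}. Closest to our question, Chor and Shani \cite{chorshani} characterize the private dense symmetric functions of bits through arithmetic progressions.

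Our first type is a real counterpart of their class, and its analysis adapts the decomposition and stopping arguments of \cite{kushilevitz,mpr}. The bound obtained in this way decays exponentially in $\epsilon$ and does not distinguish the other two types. The main contribution is the criterion that separates them, together with the exact value of the optimum for the third type.

\section{Graph Federated Architecture}\label{sec:arch}

We consider $P\geq2$ federated units whose servers form a connected graph. Unit $p$ summarizes the data of its agents by a vector $x_p\in\mathcal X\subset\R^n$. The goal is to compute:
\begin{equation}
w^o=F(z)\in\R^M,\qquad z=\sum_{p=1}^P x_p .
\end{equation}
In regression, $x_p$ holds the sample covariance and cross-covariance, and $F$ solves the normal equations. More generally, $x_p$ may list the coefficients of a local risk in a fixed basis.

An \emph{algorithm} runs in slots $t=1,2,\ldots$. In each slot, a prescribed server sends a real number to a prescribed neighbour. This number is any Borel function of the sender's input, its independent random seed, and the messages it has received. Each server forms estimates of $w^o$ in the same way. The algorithm is \emph{exact} if, for every input, all estimates converge almost surely to $F(z)$. Local epochs, sampling of agents, exchange of keys, and noise correlated over space or time all fit this description.

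An \emph{observer} controls some servers and taps some links. It does not interfere, and its computing power is unlimited. Its view consists of the inputs, seeds, and messages of its servers, and the traffic on its links. Deleting these servers and links leaves connected components, which we call its \emph{zones}. We fix a collection of observers, each with at least one zone.

\begin{definition}[\textbf{Privacy beyond the output}]\label{def:dp}
An algorithm is $(\epsilon,\delta)$-private if:
\begin{equation}\label{eq:dp}
\Pb_x(\mathrm{view}\in S)\leq e^\epsilon\,\Pb_{x'}(\mathrm{view}\in S)+\delta
\end{equation}
for every observer, every event $S$, and all inputs $x,x'$ that have the same output and differ only inside one zone of that observer. We write $\delta^\star(\epsilon)$ for the infimum of $\delta$ over exact algorithms.
\end{definition}

Our lower bounds only use pairs that differ at a single server. They therefore also hold under that weaker requirement.

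Let $\gamma$ be the largest number for which some random family of pairwise intersecting zones contains each zone with probability at least $\gamma$. Equivalently, $1/\gamma$ is the fractional chromatic number $\chi_f$ of the graph that joins disjoint zones. We have $\gamma=1$ exactly when any two zones meet, which is the generalized honest majority of \cite{hirt}.

We use zero-sum masks in a standard form, called a \emph{masked sum}. To add bounded numbers, the servers work modulo a large constant. Each link carries a uniform mask, which one endpoint adds to its number and the other subtracts. The masked numbers are then flooded through the graph, so that everyone learns the total. The masks on a spanning tree of untapped links make the masked numbers of a zone uniform subject to their sum. Hence an observer's view depends on the numbers of a zone only through that sum.

\section{Performance Analysis}

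We first classify the tasks and state the main result. We then describe what can be achieved for each type.

\subsection{Modeling Conditions}\label{sec:cond}

\begin{assumption}[\textbf{Regular task}]\label{ass}
The set $\mathcal X$ is bounded, open, and convex. The map $F$ is real analytic on an open convex set $\Omega'$ containing the closure of $\Omega=P\mathcal X$. On $\Omega'$, its Jacobian $DF$ has rank $M$ and its level sets are connected.
\end{assumption}

This assumption is in force throughout. Let $T(z)=\ker DF(z)$ be the space of directions that the output does not see. For $\Delta\in T(z)$, define the $M\times M$ matrix $\Gamma_z(\Delta)$ by:
\begin{equation}
\Gamma_z(\Delta)\,v=D^2F(z)\big[DF(z)^\dagger v,\ \Delta\big],
\end{equation}
where $\dagger$ denotes the pseudo-inverse. It measures how a hidden change of the data alters the response of the output to a visible change.

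\begin{definition}[\textbf{Types of tasks}]
The task is \emph{flat} if $D^2F(z)[\Delta,\Delta']=0$ for all $z$ and all $\Delta,\Delta'\in T(z)$. It is \emph{nilpotent} if it is flat and:
\begin{equation}\label{eq:nil}
\Gamma_z(\Delta_1)\cdots\Gamma_z(\Delta_M)=0
\end{equation}
for all $z$ and all $\Delta_1,\ldots,\Delta_M\in T(z)$. It is of:
\begin{itemize}
\item \emph{type I} if, on $\Omega$, the output determines and is determined by numbers $s_i=a_i^\tran z$, $i=1,\ldots,M$, where each vector $a_i$ is a Borel function of $s_1,\ldots,s_{i-1}$;
\item \emph{type II} if it is nilpotent and not of type I;
\item \emph{type III} if it is not nilpotent.
\end{itemize}
\end{definition}

Flatness and \eqref{eq:nil} are analytic identities, so they hold on $\Omega$ if and only if they hold on $\Omega'$.

We will need local coordinates. Fix $z^\star$ and write $z-z^\star=(r,h)$, with $r\in T(z^\star)^\perp\cong\R^M$ and $h\in T(z^\star)$. Near $z^\star$, each level set meets $\{h=0\}$ at one point $(w,0)$, and $w$ is an invertible analytic function of the output. The level set is locally a graph $r=\psi(w,h)$. Differentiating twice shows that flatness means $\partial_h^2\psi=0$. By connectedness, the level sets of a flat task are thus the sets $(z+T(z))\cap\Omega'$. Those passing near $z^\star$ have the form:
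\begin{equation}\label{eq:chart}
r=w+B(w)h,
\end{equation}
with $B$ analytic. Let $A(w,h)=\partial_w[B(w)h]$. Differentiating \eqref{eq:chart} twice shows that, at the point $(w,0)$, the matrices $\Gamma_z(\cdot)$ are simultaneously similar to the matrices $-A(w,\cdot)$.

\subsection{Optimal Privacy Level}

\begin{theorem}[\textbf{Trichotomy of lossless privatization}]\label{thm:main}
If $\gamma=1$, then $\delta^\star(\epsilon)=0$ for every task. If $\gamma<1$, then for all $\epsilon\geq0$:
\begin{align}
\text{type I:}\quad&\delta^\star(\epsilon)=0,\\
\text{type II:}\quad&K^{-1}e^{-K\epsilon}\leq\delta^\star(\epsilon)\leq Ke^{-\epsilon/K},\\
\text{type III:}\quad&\delta^\star(\epsilon)=1-\gamma,
\end{align}
where $K>0$ does not depend on $\epsilon$.
\end{theorem}
\begin{proof}
Combine Theorems \ref{thm:upper}, \ref{thm:exp}, and \ref{thm:breach} below.
\end{proof}

In particular, the three types are disjoint. When $\gamma<1$, a task that admits pure differential privacy for some finite $\epsilon$, or statistical privacy with arbitrarily small error, must be of type I. It is then solved with perfect privacy by $M$ masked sums.

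\subsection{Perturbations That Attain the Optimum}

\begin{theorem}[\textbf{Achievable privacy}]\label{thm:upper}
For every graph and collection of observers:
\begin{enumerate}
\item[(a)] a task of type I has an exact $(0,0)$-private algorithm;
\item[(b)] a nilpotent task satisfies $\delta^\star(\epsilon)\leq Ke^{-\epsilon/K}$ for some $K$;
\item[(c)] every task satisfies $\delta^\star(0)\leq1-\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The algorithm in (b) is a perturbed fixed-point iteration for \eqref{eq:chart}. Its noise shrinks geometrically and becomes increasingly elongated. By \eqref{eq:nil}, the shape can be chosen so that the influence of the hidden data shrinks faster than the noise. The privacy losses of all iterations then have a finite sum.

\section{Privacy Analysis}

We now bound the privacy of an arbitrary algorithm. For a nonempty proper set $C$ of servers, let $\Pi_C$ be the sequence of messages exchanged between $C$ and its complement. An observer with zone $C$ sees all of $\Pi_C$. We begin with the familiar rectangle property of protocols, stated for real messages.

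\begin{lemma}[\textbf{Independence across a cut}]\label{lem:cut}
Let $\omega$ and $\omega'$ collect the inputs and seeds inside and outside $C$, and suppose that they are independent.
\begin{enumerate}
\item[(a)] They are conditionally independent given $\Pi_C$, or given any initial segment of it. Each message leaves the conditional law of the receiving side unchanged.
\item[(b)] If the algorithm is exact, then $F(z)$ is almost surely a function of $\Pi_C$.
\item[(c)] If $C'$ is disjoint from $C$, the conditional law of $\Pi_{C'}$ given $\Pi_C$ is the same for any two inputs that differ only in $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
A message across the cut is a function of the earlier such messages and of one of $\omega,\omega'$. Conditioning a product measure on a function of one factor changes only that factor. Induction and martingale convergence give (a). The output is a function of $(\omega,\Pi_C)$ and also of $(\omega',\Pi_C)$. It is therefore conditionally independent of itself, which gives (b). For (c), draw one of the two inputs at random and apply (a), noting that $\Pi_{C'}$ is a function of $(\omega',\Pi_C)$.
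\end{proof}

\begin{theorem}[\textbf{Necessity of sums}]\label{thm:exp}
If $\gamma<1$ and the task is flat but not of type I, then $\delta^\star(\epsilon)\geq K^{-1}e^{-K\epsilon}$ for some $K$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exp}.
\end{proof}

\begin{theorem}[\textbf{Necessity of nilpotency}]\label{thm:breach}
If the task is not nilpotent, then every exact $(\epsilon,\delta)$-private algorithm has $\delta\geq1-\gamma$.
\end{theorem}
\begin{proof}
See Appendices \ref{app:thin} and \ref{app:breach}.
\end{proof}

The proof shows that two disjoint zones cannot both remain protected in the same run. The reason can be described informally. Late in an exact computation, a server can hide a direction $\Delta$ only if the remaining uncertainty about its input is much larger than the uncertainty about the other side, as seen through $\Gamma_z(\Delta)$. The two sides make this demand of each other in turn. Along a product of these matrices that is not nilpotent, some uncertainty would have to be much larger than itself.

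\section{Examples}

\subsection{Regression and Risk Minimization}

\begin{corollary}[\textbf{Risks that admit lossless privatization}]
Let $J_z(w)=J_0(w)+z^\tran\phi(w)$, with $J_0$ and $\phi$ analytic on $\R^M$. Suppose that $F(z)$ is its unique minimizer and that the Hessian there is positive definite. The task is of type I if:
\begin{equation}\label{eq:expfam}
J_z(w)=J_0(w)+\theta(w)^\tran\Lambda z+c(z)
\end{equation}
for some $M\times n$ matrix $\Lambda$ and functions $\theta,c$. Otherwise it is of type III.
\end{corollary}
\begin{proof}
Under \eqref{eq:expfam}, $T(z)=\ker\Lambda$, so $F(z)$ and $\Lambda z$ determine each other. In general, differentiating $\nabla J_z(F(z))=0$ twice gives:
\begin{equation}\label{eq:erm}
\Gamma_z(\Delta)=-[\nabla^2J_z(w^o)]^{-1}\,\nabla^2(\Delta^\tran\phi)(w^o).
\end{equation}
This matrix is similar to a symmetric one, so it vanishes if the task is nilpotent. In that case the derivatives of any vector field in $T$ remain in $T$, and $T$ is constant. For $\Delta\in T$, the gradient of $\Delta^\tran\phi$ vanishes on the open set $F(\Omega)$, so $\Delta^\tran\phi$ is constant. Any $\Lambda$ with kernel $T$ then gives \eqref{eq:expfam}.
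\end{proof}

Form \eqref{eq:expfam} is that of a negative log-likelihood in an exponential family with $M$ sufficient statistics. Least squares with private covariance matrices is of type III, with or without regularization. Indeed, adding a multiple of $\|w-w^o\|^2$ to the risk is a hidden change for which \eqref{eq:erm} is nonzero.

\subsection{Statistics}

If $z_1,z_2,z_3$ are raw moments, the mean together with the third central moment is of type I. It is computed from $s_1=z_1$ and $s_2=z_3-3s_1z_2$. The variance alone is not flat, so it is of type III.

For type II, let $F$ return a simple root $w$ of $q(t)=z_1+z_2t+z_3t^2$ together with the slope $q'(w)$. The hidden direction is the polynomial $(t-w)^2$, and the corresponding matrix maps $(v_1,v_2)$ to $(0,2v_1)$. The level sets are segments, so the task is nilpotent. It is not of type I, because the hidden directions span $\R^3$ as $w$ varies.

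\subsection{Networks}

If one observer taps all links, then $\gamma=1/P$. Now take a complete graph in which any $t<P$ servers may collude. For $t<P/2$ we have $\gamma=1$. For $t\geq P/2$, the Erd\H{o}s--Ko--Rado theorem \cite{ekr} says that an intersecting family contains at most a fraction $(P-t)/P$ of the sets of size $P-t$. The sets through a random server attain this fraction. For every task of type III and every $\epsilon$, we obtain:
\begin{equation}
\delta^\star(\epsilon)=\begin{cases}0,&t<P/2,\\ t/P,&t\geq P/2.\end{cases}
\end{equation}

\section{Conclusion}

We classified the regular analytic tasks that a graph of servers can solve exactly and privately. Without a generalized honest majority, cancelling masks solve every task that admits pure differential privacy. Approximate privacy with small $\delta$ extends this class exactly to the nilpotent tasks. The results concern real inputs with an open range and observers with unlimited computing power. They do not exclude cryptographic solutions against bounded observers, and they leave open the optimal trade-off when a fixed positive error is allowed.

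\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Part (a).} Compute $s_1,\ldots,s_M$ by successive masked sums. Two inputs as in Definition \ref{def:dp} produce the same $s_i$ and $a_i$. They also produce the same sum over every zone, so the views have the same law.

\emph{Part (b).} We first construct a routine near a point $z^\star\in\overline\Omega$, in the coordinates \eqref{eq:chart}. Constants $K$ may change from line to line. Let $A_l(v)=A(v,e_l)$ for a basis $(e_l)$ of $T(z^\star)$. For small $v$ and $0<\eta\leq1$, define the norm:
\begin{equation}
\|u\|_{v,\eta}=\max_{0\leq m<M}\ \max_{l_1,\ldots,l_m}\eta^{-m}\|A_{l_1}(v)\cdots A_{l_m}(v)u\|.
\end{equation}
It lies between $\|u\|$ and $K\eta^{1-M}\|u\|$. By \eqref{eq:nil}, we have $\|A_l(v)u\|_{v,\eta}\leq\eta\|u\|_{v,\eta}$.

Suppose that $\|v-w\|_{w,\eta}\leq\eta^M$. The norms at $v$ and $w$ then differ by at most $K\eta\|u\|$, hence by at most a factor of two if $\eta$ is small. Taylor's formula also gives, for $\|h\|\leq\operatorname{diam}\Omega$:
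\begin{equation}\label{eq:contr}
\|(B(v)-B(w))h\|_{w,\eta}\leq K\eta^{M+1}.
\end{equation}
Here the linear term contributes $K\eta\cdot\eta^M$ and the remainder contributes $K\eta^{1-M}\cdot\eta^{2M}$.

Fix a small $\eta_0$, and set $\eta_i=2^{-i/M}\eta_0$ and $\sigma_i=\eta_i^M$. Write $x_p-z^\star/P=(r_p,h_p)$. Starting from $v_0=0$, compute by masked sums:
\begin{equation}\label{eq:iter}
v_{i+1}=\sum_{p=1}^P\Big(r_p-B(v_i)h_p+\frac{\sigma_i}{16P}\,g_{p,i}\Big).
\end{equation}
The $g_{p,i}$ are drawn independently, with density proportional to $\exp(-\kappa\|g\|_{v_i,\eta_i})$ on the unit ball of that norm, where $\kappa\geq1$. This is a truncated form of the noise in \cite{hardt}.

Let $O(z^\star)$ be the union of the level sets \eqref{eq:chart} with $\|w\|_{w,\eta_0}\leq\sigma_0$. It is a neighbourhood of $z^\star$. For $z\in O(z^\star)$, we claim that $\|v_i-w\|_{w,\eta_i}\leq\sigma_i$ for all $i$. If this holds at step $i$, then \eqref{eq:chart} and \eqref{eq:contr} give:
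\begin{equation}
\|v_{i+1}-w\|_{w,\eta_i}\leq K\eta_i\sigma_i+\sigma_i/8\leq\sigma_i/4 .
\end{equation}
Passing to $\eta_{i+1}$ at most doubles the norm, which proves the claim.

Consider two inputs as in Definition \ref{def:dp}, with aggregates in $O(z^\star)$. The aggregates differ by a vector $(B(w)\Delta,\Delta)$. The sum of the zone in \eqref{eq:iter} therefore changes by $(B(w)-B(v_i))\Delta$. By \eqref{eq:contr}, this amounts to shifting one $g_{p,i}$ by at most $\tau_i=K\eta_i\leq1/2$ in its norm. The density changes by a factor of at most $e^{\kappa\tau_i}$, except when the norm of $g_{p,i}$ exceeds $1-\tau_i$. That event has probability at most:
\begin{equation}
\frac{\tau_ie^{-\kappa/2}}{\int_0^{1/4}t^{M-1}e^{-\kappa t}dt}\leq M4^M\tau_ie^{-\kappa/4}.
\end{equation}
Privacy parameters add under adaptive composition \cite{dwork}, and $\sum_i\tau_i<\infty$. The whole routine is thus $(K\kappa,Ke^{-\kappa/4})$-private for such inputs.

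It remains to choose $z^\star$. Cover $\overline\Omega$ by the interiors of finitely many sets $O(z^\star)$. Choose $\rho>0$ so that each subset of $\overline\Omega$ with diameter at most $2\rho$ lies in one of them. Every server first publishes $x_p$ plus noise with density proportional to $e^{-\kappa\|g\|}$. This step is $(K\kappa,0)$-private. The total $\tilde z$ is within $\rho$ of $z$, except with probability $Ke^{-\kappa/K}$. The servers select a set $O(z^\star)$ containing all points of $\overline\Omega$ within $\rho$ of $\tilde z$, and run its routine. If this set contains $z$, it contains every aggregate with the same output. The combined algorithm is therefore $(K\kappa,Ke^{-\kappa/K})$-private.

To ensure exactness, the servers publish their inputs if $\|v_{i+1}-v_i\|>2\sigma_i$ ever occurs. This cannot happen when $z\in O(z^\star)$. If it never happens, $v_i$ converges to a point $v$ with $\|v\|\leq4\sigma_0$ and $r=v+B(v)h$. The estimates $F(z^\star+(v_i,0))$ then converge to $F(z)$.

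\emph{Part (c).} We use the following theorem of \cite{hirt}. Suppose that the parties have pairwise private channels and that no two admissible passive coalitions cover all parties. Then every function on a finite domain has a protocol in which the law of each coalition's view depends only on its inputs and the output.

One server draws and publishes a family $\mathcal I$ of pairwise intersecting zones that contains each zone with probability at least $\gamma$. The theorem applies to the complements of the zones in $\mathcal I$. We emulate its channels by routing shares, as in \cite{ddwy}. A message is split into uniform additive shares, one for each pair of an observer and one of its zones in $\mathcal I$ that contains both endpoints. Each share travels inside its zone, on links that its observer does not tap. If there is no such pair, the message is sent openly. For a zone $C\in\mathcal I$, the observer's view can then be simulated from the view of the complement of $C$.

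Fix $\eta>0$. At stage $i\geq1$, the servers round their inputs to a finite subset of $\mathcal X$, finely enough to change the output by at most $\eta4^{-i}$. They publish a uniformly shifted cubic grid of side $2^{-i}$, and privately compute the cell containing the output of the rounded inputs. These cells shrink to $F(z)$. For two inputs with the same output, the cells differ with probability at most $2M\eta2^{-i}$. The views are thus within total variation $1-\gamma+2M\eta$, and $\eta$ is arbitrary. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

\emph{Removing all available sums.} For an affine space $Y$ meeting $\Omega$, let $V(Y)$ be the span of the spaces $T(z')$ with $z'\in Y\cap\Omega$. Given $z$, set $Y_0=\R^n$ and $Y_{i+1}=z+V(Y_i)$. These spaces decrease, and each $Y_i\cap\Omega$ is a union of level sets in $\Omega$. Given $Y_i$, the space $Y_{i+1}$ is specified by $\dim Y_i-\dim Y_{i+1}$ linear measurements of $z$. These can be chosen in a Borel way, since a countable dense set of points determines $V(Y_i)$.

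If the sequence ended at $z+T(z)$ for every $z$, the task would be of type I. Hence, for some $z^\star\in\Omega$, it ends at $Y=z^\star+V$ with $V(Y)=V$ and $\dim V>n-M$. By analyticity, the spaces $T(z')$ span $V$ as $z'$ ranges over any nonempty relatively open subset of $Y\cap\Omega$.

\emph{A finite subproblem.} Let $D$ be a small open ball about zero in $V$, and set $f(a,b)=F(z^\star+a+b)$. By compactness of $\overline D$, there is a finite set $X_0\subset D$ such that the spaces $T(z^\star+a+b)$, $b\in X_0$, span $V$ for each $a\in D$. Enlarge $X_0$ so that $f$ is not constant on $X_0\times X_0$.

Call $a,a'\in D$ adjacent if $f(a,b)=f(a',b)$ for some $b\in X_0$. Starting from $a$, make successive moves along level sets, in smoothly varying directions that form a basis of $V$ at $a$. By the inverse function theorem, these moves reach a neighbourhood of $a$. The classes of the adjacency graph are therefore open, so there is only one. Adding finitely many points to $X_0$ gives a set $X$, of size $m$, that is connected under adjacency.

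\emph{Stopping the algorithm.} Since $\gamma<1$, there are disjoint zones $C,C'$. Give one server in $C$ the input $z^\star/P+a$, one in $C'$ the input $z^\star/P+b$, and all others $z^\star/P$. By Lemma \ref{lem:cut}(c), the transcript $\Pi_C$ satisfies \eqref{eq:dp} under any change of $a$ alone, or of $b$ alone, that preserves $f$.

Let $a,b$ be independent and uniform on $X$. Let $\alpha_t\otimes\beta_t$ be their posterior after $t$ messages of $\Pi_C$. Stop at the first time $\tau$ when an entry of $\alpha_t$ or $\beta_t$ falls below $\theta=(2e^\epsilon)^{-m}/m$. This time is almost surely finite, because $f$ is constant on the support of the limiting posterior.

Only one factor changes at time $\tau$, say $\alpha$, so all entries of $\beta_\tau$ are at least $\theta$. Follow a simple path from the largest entry of $\alpha_\tau$ to an entry below $\theta$. Let $(a,a')$ be the first edge on which $\alpha_\tau$ drops by a factor greater than $2e^\epsilon$, and let $b$ witness their adjacency. Then $\alpha_\tau(a)\geq\theta$, and:
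\begin{equation}
\big(\alpha_\tau(a)-e^\epsilon\alpha_\tau(a')\big)_+\,\beta_\tau(b)\geq\theta^2/2 .
\end{equation}
For each fixed triple with $f(a,b)=f(a',b)$, privacy bounds the expectation of the left side by $\delta/m^2$. Summing over at most $m^3$ triples for each of the two sides gives $\delta\geq\theta^2/(4m)$. \qed

\section{Secondary Result: Concentration on Thin Sets}\label{app:thin}

The next lemma makes the comparison of uncertainties precise. Its notion of width is a variant of the width relative to a cone in \cite{acp}. Indices are taken modulo $k$.

\begin{lemma}[\textbf{Near independence forces concentration}]\label{lem:thin}
Let $S_1(a,b),\ldots,S_k(a,b)$ be $C^1$ maps from a neighbourhood of the origin of $\R^M\times\R^M$ to $\R^M$. Suppose that each $\partial_aS_j$ is invertible at the origin, and put $L_j=(\partial_aS_j)^{-1}\partial_bS_j$ there. Assume that $L=L_1\cdots L_k$ is nonzero and that $\R^M=\operatorname{ran}L\oplus\ker L$. There are $d>0$ and classes of Borel sets, called $j$-thin, such that for every small open ball $U$ about zero:
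\begin{enumerate}
\item[(a)] every $j$-thin set has Lebesgue measure zero;
\item[(b)] if $Z\subset U$ is $j$-thin and $y\in\R^M$, then the set $Z[y]=\{b\in U:y\in S_j(Z,b)\}$ is $(j+1)$-thin;
\item[(c)] if $\alpha_1,\ldots,\alpha_k$ are probability measures on $U$, and for each $j$ the image of $\alpha_j\otimes\alpha_{j+1}$ under $(a,b)\mapsto(S_j(a,b),b)$ is within total variation $d$ of a product measure, then $\alpha_1(Z)\geq1/2$ for some $1$-thin set $Z\subset U$.
\end{enumerate}
The set in (c) can be chosen measurably in $\alpha_1$.
\end{lemma}

\begin{proof}
\emph{Cones.} Let $q\geq1$ be the rank of $L$. Write $v=v'+v''$ with $v'\in\operatorname{ran}L$ and $v''\in\ker L$. Set $\mathcal K_1=\mathcal K_{k+1}=\{v:\|v''\|\leq\|v'\|\}$, and for $j=k,\ldots,2$ set:
\begin{equation}
\mathcal K_j=\{\tilde Lv:\ v\in\mathcal K_{j+1},\ \|\tilde L-L_j\|\leq\zeta\}.
\end{equation}
The matrix $L$ is invertible on its range. Every matrix close to $L$ therefore maps $\mathcal K_1$ into itself and is uniformly bounded below on it. For small $\zeta>0$, it follows that there is $c>0$ with:
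\begin{equation}\label{eq:cone}
\tilde Lv\in\mathcal K_j,\qquad\|\tilde Lv\|\geq c\|v\|,
\end{equation}
whenever $v\in\mathcal K_{j+1}$ and $\|\tilde L-L_j\|\leq\zeta$. The lower bound holds because the full product is bounded below and its other factors are bounded above.

\emph{Width.} Let $W_j(Z)$ be the supremum of the $q$-dimensional Hausdorff outer measures of the sets $G\subset Z$ with $G-G\subset\mathcal K_j$. This set function is monotone and countably subadditive. Also $W_1(U)<\infty$, since for $j=1$ each such $G$ is a $1$-Lipschitz graph over a subset of a fixed bounded part of $\operatorname{ran}L$. Call a Borel set $j$-thin if its width $W_j$ is zero. Each $\mathcal K_j$ contains the $q$-dimensional space $L_j\cdots L_k\operatorname{ran}L$. Fubini's theorem along its translates proves (a).

Suppose that $\Psi:U\to\R^M$ is $C^1$ and that $\|D\Psi/m-L_j\|\leq\zeta$ on $U$, for a nonzero integer $m$. Averaging $D\Psi$ along segments and using \eqref{eq:cone} gives:
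\begin{equation}\label{eq:pull}
W_{j+1}(\Psi^{-1}(Z))\leq(c|m|)^{-q}\,W_j(Z).
\end{equation}
For each $j$, define $\Phi_{b,b'}=S_j(\cdot,b')^{-1}\circ S_j(\cdot,b)$ near the origin. At the origin, the derivatives of the iterate $\Phi^m_{b,b'}(a)$ in $b$ and $b'$ are $mL_j$ and $-mL_j$. Fix an integer $N\geq16/c$. Take $U$ so small that, for $1\leq m\leq8N$ and $a,b,b'\in U$, these iterates are defined and their derivatives are within $m\zeta$ of those values.

If $Z[y]$ is nonempty, then $y=S_j(a_0,b_0)$ for some $a_0,b_0\in U$. The set $Z[y]$ is the preimage of $Z$ under $b\mapsto\Phi_{b_0,b}(a_0)$. Thus \eqref{eq:pull} with $m=-1$ proves (b).

\emph{Recurrence.} Set $d=1/(200N)$. Call a set elementary if it is a finite union of rational open balls contained in $U$. Let $\mu_j$ be the infimum of $W_j(O)$ over elementary sets $O$ with $\alpha_j(O)>1/2$. We show that $\mu_{j+1}\leq\mu_j/2$.

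The image measure in (c) is within $2d$ of $\nu\otimes\alpha_{j+1}$ for some $\nu$. Let $b,b'$ be independent with law $\alpha_{j+1}$, and let $\xi$ be the total variation distance between $\alpha_j$ and its image under $\Phi_{b,b'}$. The triangle inequality through $\nu$ gives $\E\xi\leq4d$. The image under $\Phi_{b,b'}^m$ is within $m\xi$ of $\alpha_j$.

Fix an elementary $O$ with $\alpha_j(O)>1/2$. Let $Y$ consist of the $a\in O$ with $\Phi_{b,b'}^{iN}(a)\notin O$ for all $i=1,\ldots,8$. The nine events $\{\Phi_{b,b'}^{iN}(a)\in Y\}$, $i=0,\ldots,8$, are disjoint. Hence $9\alpha_j(Y)\leq1+36N\xi$, and:
\begin{equation}
\E\,\alpha_j(Y)\leq1/9+16Nd<1/5 .
\end{equation}
Conditioned on $a\in O$, a return thus has probability above $3/5$. We can therefore fix $a$ and $b'$ so that the open set:
\begin{equation}
O'=\{b\in U:\ \Phi_{b,b'}^{iN}(a)\in O\text{ for some }1\leq i\leq8\}
\end{equation}
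has $\alpha_{j+1}(O')>1/2$. By \eqref{eq:pull}, we have $W_{j+1}(O')\leq8(cN)^{-q}W_j(O)\leq W_j(O)/2$. An elementary subset of $O'$ still has mass above $1/2$, so $\mu_{j+1}\leq\mu_j/2$.

Going around the cycle gives $\mu_1\leq2^{-k}\mu_1<\infty$, so $\mu_1=0$. In a fixed enumeration, let $O_i$ be the first elementary set with $\alpha_1(O_i)>1/2$ and $W_1(O_i)<2^{-i}$. Then $Z=\limsup_iO_i$ satisfies (c) and depends measurably on $\alpha_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:breach}}\label{app:breach}

\emph{Step 1: Reduction to two zones.} Choose $z^\star\in\Omega$ at which flatness fails or, if the task is flat, at which \eqref{eq:nil} fails. Use the coordinates of Section \ref{sec:cond}. Let $x_p=z^\star/P+(r_p,h_p)$, where the pairs $(r_p,h_p)$ are independent and uniform on a small ball about zero. For $\Delta$ in a small ball of $T(z^\star)$, \emph{sliding} server $p$ by $\Delta$ means adding to its input the vector:
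\begin{equation}
\big(\psi(w,h+\Delta)-\psi(w,h),\ \Delta\big),
\end{equation}
where $w$ and $h$ belong to the aggregate. A slide preserves the output.

Fix one server in each zone $C$ that is not the whole network. Consider the law of $\Pi_C$ after this server is slid by $\Delta$. Let $\ell_C(x,\Delta,\cdot)$ be the density of its absolutely continuous part with respect to the law under $x$, chosen jointly measurable. Up to a $\Pb_x$-null set, the event $\{\ell_C=0\}$ is impossible after the slide. Thus \eqref{eq:dp} gives $\Pb_x(\ell_C=0)\leq\delta$.

Let $f_C$ be the random fraction of the vectors $\Delta$ for which $\ell_C>0$, and put $f_C=1$ if $C$ is the whole network. Then $\Pb(f_C>0)\geq\E f_C\geq1-\delta$. We will prove that $f_Cf_{C'}=0$ almost surely whenever $C$ and $C'$ are disjoint. The zones with $f_C>0$ then form a random intersecting family, which gives $1-\delta\leq\gamma$.

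Fix such $C,C'$. Write $\Pi=\Pi_C$, and let $\Pi_t$ be its first $t$ messages, padded with constants if necessary. By \emph{party $j$} we mean the chosen server of $C$ for odd $j$, and that of $C'$ for even $j$. Given $\Delta_1,\ldots,\Delta_k$, let $\ell_j$ be the density associated with sliding party $j$ by $\Delta_j$. Set $E=\{\ell_1>0,\ldots,\ell_k>0\}$. It suffices to find an even $k$ with:
\begin{equation}\label{eq:goal}
\Pb_x(E)=0\quad\text{for almost all }(x,\Delta_1,\ldots,\Delta_k),
\end{equation}
since integration then gives $\E(f_Cf_{C'})^{k/2}=0$.

We will use the following \emph{transfer rule}. If an event about $\Pi$ has probability zero after the $j$th slide, its intersection with $E$ has $\Pb_x$-probability zero. For odd $j$ this follows from the definition of $\ell_j$. For even $j$, Lemma \ref{lem:cut}(c) shows that $\ell_j$ is also the density for the pair $(\Pi_{C'},\Pi_C)$.

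\emph{Step 2: Tasks that are not flat.} Take $k=2$. Applying both slides, each computed at $x$, preserves the output only if:
\begin{multline}
\psi(w,h+\Delta_1+\Delta_2)+\psi(w,h)\\=\psi(w,h+\Delta_1)+\psi(w,h+\Delta_2).
\end{multline}
Since $\partial_h^2\psi\neq0$ at the origin, this analytic identity fails almost everywhere. Where it fails, let each party choose its original or slid input by an independent fair coin. When both choose the original and $E$ occurs, the transfer rule shows that the posterior given $\Pi$ charges the original input and both single slides. The posterior is a product, so it also charges the double slide. This has probability zero by Lemma \ref{lem:cut}(b), which proves \eqref{eq:goal}. This step is the corner argument of \cite{ck}.

\emph{Step 3: A product that is not nilpotent.} Now let the task be flat. Levitzki's theorem states that a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable \cite{radjavi}. Since \eqref{eq:nil} fails at $z^\star$, some product $A(0,\Delta_1^o)\cdots A(0,\Delta_k^o)$ is therefore not nilpotent. By squaring it, we may take $k$ even.

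Let $a$ and $b$ be the $r$-coordinates of parties $j$ and $j+1$. The $j$th slide replaces $a$ by $S_j(a,b)=a+B(w)\Delta_j$, where $w$ depends on $a+b$ through \eqref{eq:chart}. Differentiation gives:
\begin{equation}
(\partial_aS_j)^{-1}\partial_bS_j=A(w,\Delta_j)\,[I+A(w,h+\Delta_j)]^{-1}.
\end{equation}
Call this matrix $L_j$. The matrix $(L_1\cdots L_k)^M$ is analytic in $(x,\Delta_1,\ldots,\Delta_k)$. It is nonzero at $z=z^\star$ and $\Delta_j=s\Delta_j^o$ for small $s\neq0$. It is thus nonzero on an open set of full measure.

Fix a point of this set. Freeze everything except the $r$-coordinates of the two parties, and measure these from their values at that point. Repeating the list of slides $M$ times does not change $E$, and makes the range and kernel of the product complementary. We still write $k$ for the length of the list. Lemma \ref{lem:thin} now applies on a small ball $U$. By a countable covering and Fubini's theorem, it suffices to prove that $\Pb_x(E)=0$ almost everywhere on $U\times U$.

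\emph{Step 4: A prior containing all slides.} Each party independently draws a uniform label, which is either $0$ or one of its indices $j$. With label $0$, it keeps its $h$-coordinate and draws its $r$-coordinate uniformly from $U$. With label $j$, it adds $\Delta_j$ to its $h$-coordinate and draws its $r$-coordinate uniformly from a small ball containing $S_j(U\times U)$. Write $X_j$ for the $r$-coordinate of party $j$.

Let $H_0$ be the event that both labels are $0$. Let $H_j$ be the event that party $j$ has label $j$ and the other has label $0$. From now on, $E$ includes the condition $H_0$, and we suppose for a contradiction that $\Pb(E)>0$. Each slide is a diffeomorphism of $U\times U$ onto its image. The transfer rule therefore takes the following form: almost surely on $E$, the slid input, with label $j$ and the actual transcript, avoids any prescribed null event of this model.

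Let $p$ be the chosen server of $C$. By \eqref{eq:chart}:
\begin{equation}
\lambda=r_p-B(w)h_p=w-\sum_{m\neq p}\big(r_m-B(w)h_m\big).
\end{equation}
By Lemma \ref{lem:cut}(b), $w$ is a function of $\Pi$. Given $\Pi$, the two expressions for $\lambda$ are independent, so $\lambda$ is also a function of $\Pi$. The pair $\Theta=(w,\lambda)$ is preserved by slides. Together with the labels, it determines both inputs.

\emph{Step 5: No concentration at a finite time.} Let $\mathcal A(t,j)$ be the statement that:
\begin{equation}\label{eq:avoid}
\Pb\big(E\cap\{X_j\in Z(\Pi_t)\}\big)=0
\end{equation}
for every jointly measurable family $Z(\cdot)$ of $j$-thin subsets of $U$. We prove it for all $t$ and $j$. For $t=0$ it follows from Lemma \ref{lem:thin}(a).

Let $G_{t,j}$ be the event that $E$ has positive conditional probability given $\Pi_t$ and the label and input of party $j$. It contains $E$ up to a null set, and \eqref{eq:avoid} is equivalent to the same statement with $G_{t,j}$ in place of $E$. Suppose that $Y$ is conditionally independent of that label and input given $\Pi_t$. Then $\mathcal A(t,j)$ implies:
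\begin{equation}\label{eq:avoid2}
\Pb\big(G_{t,j}\cap\{X_j\in Z(\Pi_t,Y)\}\big)=0
\end{equation}
for measurable $j$-thin families that also depend on $Y$. Indeed, $Y$ can be replaced in law by a function of $\Pi_t$ and an independent uniform variable, which can then be fixed.

If message $t$ is sent from the side opposite to party $j$, take $Y$ to be that message. By Lemma \ref{lem:cut}(a) and \eqref{eq:avoid2}, $\mathcal A(t-1,j)$ implies $\mathcal A(t,j)$. This handles all indices of one parity.

For the other parity, we show that $\mathcal A(t,j+1)$ implies $\mathcal A(t,j)$. Let $Z(\Pi_t)$ be $j$-thin. By Lemma \ref{lem:thin}(b), and by \eqref{eq:avoid2} at index $j+1$ with $Y=X_j$, the event:
\begin{equation}
G_{t,j+1}\cap\{X_{j+1}\in Z(\Pi_t)[X_j]\}
\end{equation}
is null. The event $G_{t,j+1}$ holds on $E$ and is unaffected by sliding party $j$. The transfer rule thus gives, almost surely on $E$:
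\begin{equation}
X_{j+1}\notin Z(\Pi_t)\big[S_j(X_j,X_{j+1})\big].
\end{equation}
This implies $X_j\notin Z(\Pi_t)$ and completes the induction.

\emph{Step 6: Concentration at a late time.} For $0\leq j\leq k$, let:
\begin{equation}
\pi_t^j=\Pb(H_j\mid\Pi_t),\qquad\tilde\pi_t^j=\Pb(H_j\mid\Pi_t,\Theta).
\end{equation}
Since $\Theta$ is a function of $\Pi$, both sequences converge to $\pi^j=\Pb(H_j\mid\Pi)$, almost surely and in $L^1$. The event $H_j\cap\{\pi^j=0\}$ is null. By the transfer rule, all $\pi^j$ are therefore positive almost surely on $E$.

The law of $\Theta$ given $(\Pi_t,H_j)$ has density $\tilde\pi_t^j/\pi_t^j$ with respect to its law given $\Pi_t$. Their total variation distance is:
\begin{equation}\label{eq:merge}
\frac{\E\big[\,|\tilde\pi_t^j-\pi_t^j|\ \big|\ \Pi_t\big]}{2\pi_t^j},
\end{equation}
which tends to zero in probability on $E$.

Let $\alpha_{j,t}$ be the law of $X_j$ given $(\Pi_t,H_0)$. By Lemma \ref{lem:cut}(a), the two inputs are independent given $(\Pi_t,H_0)$, and also given $(\Pi_t,H_j)$. For a common value of $\Theta$, the input under $H_j$ is the $j$th slide of the input under $H_0$. By \eqref{eq:merge}, the image of $\alpha_{j,t}\otimes\alpha_{j+1,t}$ under that slide is therefore within $o(1)$ of a product measure, in probability on $E$. Moreover, given $H_0$, the event $E$ is determined by $\Pi$. Hence $\Pb(E\mid\Pi_t,H_0)\to1$ almost surely on $E$.

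Thus, for some finite $t$, there is a set of values of $\Pi_t$, with positive probability under $H_0$, on which the hypothesis of Lemma \ref{lem:thin}(c) holds and $\Pb(E\mid\Pi_t,H_0)>3/4$. On this set the lemma gives a $1$-thin set $Z(\Pi_t)$ with $\alpha_{1,t}(Z(\Pi_t))\geq1/2$. Take $Z(\Pi_t)$ empty elsewhere. Then $E\cap\{X_1\in Z(\Pi_t)\}$ has positive probability, contradicting $\mathcal A(t,1)$. This proves \eqref{eq:goal} and the theorem. \qed

\end{document}
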